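# Convergence of the MM Algorithm for Linear Quantile Regression via a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter and Lange showed that their MM algorithm for linear quantile regression converges to the unique minimizer of a perturbed objective function when the covariate matrix has full column rank, the quantile level lies in $(0,1)$, and the perturbation $\epsilon>0$ is fixed. This note gives a short, self-contained proof. One algebraic identity supplies both the majorization and a bound on the error, and evaluating the surrogate at one point finishes the argument. The proof needs no prior bound on the iterates, no subsequences, no continuity of the iteration map, and no second derivatives of the loss. Under the same assumptions it also yields a rate. From any starting point, each iteration removes at least the fraction $\epsilon/[2(\epsilon+R)]$ of the excess of the perturbed objective over its minimum, where $R$ is the largest absolute residual at the minimizer.

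**Key words and phrases:** iteratively reweighted least squares, $L_1$ regression, linear convergence, majorization.

## 1 Introduction

A weighted average is never larger in magnitude than the largest number being averaged. This familiar fact explains why reweighting finds an approximate $q$ quantile of a sample $y_1,\ldots,y_n$. For $0<q<1$ and $\epsilon>0$, the algorithm of Hunter and Lange (2000) reads

$$
\mu^{k+1}=\frac{n(2q-1)+\sum_i w_i^k y_i}{\sum_i w_i^k},\qquad w_i^k=\frac{1}{\epsilon+|y_i-\mu^k|}. \tag{1}
$$

Suppose $\hat\mu$ is a fixed point with residuals $\hat r_i=y_i-\hat\mu$. Then $n(2q-1)=-\sum_i \hat r_i/(\epsilon+|\hat r_i|)$, and substitution in (1) gives

$$
\mu^{k+1}-\hat\mu=\frac{\sum_i w_i^k h_i}{\sum_i w_i^k},\qquad h_i=\frac{\hat r_i}{\epsilon+|\hat r_i|}\left(|y_i-\hat\mu|-|y_i-\mu^k|\right). \tag{2}
$$

Each $|h_i|$ is at most $|\mu^k-\hat\mu|$ times a constant less than 1, so the error shrinks geometrically.

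With covariates, the weighted average becomes a weighted least squares fit. The error then shrinks in a norm that changes at every iteration, and the argument no longer closes. We will see that the descent property of the algorithm repairs it, and that descent follows from the same expression $h_i$. The outcome is a short proof of the convergence theorem for linear quantile regression, Proposition 4 of Hunter and Lange (2000). References to their propositions and equations follow the manuscript of September 1999.

Section 2 recalls the MM principle and the known routes to convergence, and Section 3 defines the algorithm. Section 4 states the results, Section 5 tests the rate on an example, and Section 6 compares the proof with its predecessors. The proofs, which rely on no cited result, are collected in the appendix.

## 2 MM Algorithms

An MM, or Majorize-Minimize, algorithm for an objective $L(\theta)$ uses a surrogate $Q(\theta\mid\theta^k)$ that lies above $L(\theta)$ and touches it at the current iterate $\theta^k$. The next iterate minimizes the surrogate. Consequently, every trial point $\tilde\theta$ satisfies

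$$
L(\theta^{k+1})\;\le\;Q(\theta^{k+1}\mid\theta^k)\;\le\;Q(\tilde\theta\mid\theta^k). \tag{3}
$$

The choice $\tilde\theta=\theta^k$ gives the descent property. A trial point between $\theta^k$ and a minimizer gives more. We borrow this device, which appears in Mairal (2013) for general surrogates and in Chaudhury (2013) and Kümmerle et al. (2021) for reweighted least squares.

The convergence proofs we know that cover the present algorithm follow two routes. The first confines the iterates to a compact set and studies their cluster points. Hunter and Lange (2000) take this route, and Lange et al. (2021) survey it. Bissantz et al. (2009) give a general convergence theory for reweighting with convex objectives.

The second route shows that each step removes a fixed share of the excess objective. It is well developed for the Kačanov iteration, the counterpart of reweighted least squares for differential equations (Diening et al., 2017, Theorem 4.1; Heid and Süli, 2021, Theorem 3.2). These two theorems are the closest precedents for our argument. Like them, we subtract the stationarity equation of the solution and bound the excess objective by a directional derivative. However, they assume weights bounded away from zero. The weights in (1) have no such bound until the iterates have been confined.

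## 3 Quantile Regression

Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i$, and let $r_i(\theta)=y_i-x_i\theta$. Fix $0<q<1$ and $\epsilon>0$. Koenker and Bassett (1978) define regression quantiles through the loss $\rho_q(r)=(q-\frac12)r+\frac12|r|$. Hunter and Lange replace it by

$$
\rho(r)=\rho_q(r)-\frac{\epsilon}{2}\ln(\epsilon+|r|) \tag{4}
$$

and minimize $L_\epsilon(\theta)=\sum_{i=1}^n\rho[r_i(\theta)]$. Because $|r|-\epsilon\ln(\epsilon+|r|)$ differs by a constant from $\int_0^r t/(\epsilon+|t|)\,dt$, the function $\rho$ is differentiable everywhere, with

$$
\rho'(r)=q-\frac12+\frac{r}{2(\epsilon+|r|)}. \tag{5}
$$

At a current residual $a$, their surrogate for $\rho$ is the quadratic $\frac14[r^2/(\epsilon+|a|)+(4q-2)r+c]$, with $c$ chosen to match $\rho$ at $r=a$. By (5) its slope there is $\rho'(a)$, so it equals

$$
\zeta(r\mid a)=\rho(a)+\rho'(a)(r-a)+\frac{(r-a)^2}{4(\epsilon+|a|)}. \tag{6}
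$$

Write $r_i^k=r_i(\theta^k)$ and $Q_\epsilon(\theta\mid\theta^k)=\sum_i\zeta[r_i(\theta)\mid r_i^k]$. Let $W^k$ be the diagonal matrix with entries $1/(\epsilon+|r_i^k|)$, and let $g^k$ be the column vector with entries $\rho'(r_i^k)$. The algorithm, given by equations (16)–(18) of Hunter and Lange, is

$$
\theta^{k+1}=\theta^k+\alpha^k\Delta^k,\qquad \Delta^k=2(X^tW^kX)^{-1}X^tg^k. \tag{7}
$$

Here $\alpha^k$ is the first of $1,\frac12,\frac14,\ldots$ that strictly lowers the surrogate, and $\alpha^k=1$ if $\Delta^k=0$. Equation (6) gives

$$
Q_\epsilon(\theta^k+\delta\mid\theta^k)=L_\epsilon(\theta^k)-(g^k)^tX\delta+\tfrac14\,\delta^tX^tW^kX\delta .
$$

Since $X^tW^kX$ is positive definite, this quadratic has the unique minimizer $\delta=\Delta^k$. Thus $\alpha^k$ always equals 1, and $\theta^{k+1}$ minimizes $Q_\epsilon(\theta\mid\theta^k)$.

## 4 Convergence Results

We need two scalar inequalities, both of which come from one identity.

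**Proposition 1** *For all real $r$ and $a$, the functions (4) and (6) satisfy*

$$
\rho(r)\;\le\;\zeta(r\mid a), \tag{8}
$$

$$
[\rho'(r)-\rho'(a)](r-a)\;\ge\;\frac{\epsilon}{\epsilon+|r|}\cdot\frac{(r-a)^2}{2(\epsilon+|a|)}. \tag{9}
$$

Inequality (8) is Hunter and Lange's majorization. Inequality (9) is what makes a bound on the iterates unnecessary. Its right side depends on $a$ through exactly the weight used by the surrogate, and the remaining factor $\epsilon/(\epsilon+|r|)$ depends on $r$ alone. When $r$ is a residual of the solution, that factor stays constant wherever the iterates go.

The next proposition is Hunter and Lange's theorem, without their restriction $\epsilon\le1$.

**Proposition 2** *In the linear model with $X$ of rank $p$, $0<q<1$, and $\epsilon>0$, the function $L_\epsilon(\theta)$ has a unique minimizer $\hat\theta$, and algorithm (7) converges to $\hat\theta$ from every starting point.*

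The proof turns on the constant

$$
\kappa=\frac{\epsilon}{\epsilon+\max_i|r_i(\hat\theta)|}\in(0,1], \tag{10}
$$

which also controls the speed of convergence.

**Proposition 3** *Under the assumptions of Proposition 2, for every starting point and every $k\ge0$,*

$$
L_\epsilon(\theta^{k+1})-L_\epsilon(\hat\theta)\;\le\;\left(1-\frac{\kappa}{2}\right)\left[L_\epsilon(\theta^{k})-L_\epsilon(\hat\theta)\right]. \tag{11}
$$

The factor in (11) is free of the starting point and involves the data only through the largest absolute residual at $\hat\theta$.

## 5 An Example

Take $n=p=1$, $X=1$, $y_1=0$, and $0<q<\frac12$. In terms of the single residual, the algorithm is

$$
r^{k+1}=(1-2q)(\epsilon+|r^k|).
$$

The minimizer has residual $\hat r=\epsilon(1-2q)/(2q)$, so $\kappa=2q$. For any $r^0>0$ we obtain

$$
r^{k+1}-\hat r=(1-\kappa)(r^k-\hat r).
$$

Because $\rho(r)/r\to q$ as $r\to\infty$, the ratio of the excess objective at $\theta^1$ to that at $\theta^0$ tends to $1-\kappa$ as $r^0\to\infty$. Hence the fraction $\kappa/2$ in (11) cannot in general be replaced by $C\kappa$ for any $C>1$.

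## 6 Discussion

Each proof compared here needs the majorization (8) and the existence of a minimizer. They differ in what else they require.

Hunter and Lange construct a compact set containing the iterates, verify that the iteration map is continuous, and compute a Hessian to establish strict convexity. They then extract a convergent subsequence and show that its limit is a fixed point. The shortest variant we know shows instead that the gradients tend to zero, as in Lange et al. (2021, Proposition 2.8). It still needs bounded iterates, cluster points, and a separate proof that the stationary point is unique. The Kačanov arguments avoid cluster points. To apply them here, one must first confine the iterates and bound the weights and the curvature from below, and then combine several estimates through Young's inequality.

In the present proof, inequality (9) and displays (13) and (14) replace these steps. Compactness enters only in the existence of a minimizer, and uniqueness is a by-product of convergence.

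The identity behind Proposition 1 is not new. It is a rearrangement of the formula for the derivative of $\zeta-\rho$, which Hunter and Lange compute for $r\ge0$ in proving their Proposition 2 and Cheng and Kuk (2024) compute for both signs. Those authors use its sign. Our contribution is to use its size as well, since this alone completes the convergence proof. A calculation akin to (2) underlies the local rate analysis of Daubechies et al. (2010, Section 6). We have not seen the bound (11) elsewhere.

Like the original theorem, our results concern linear models and fixed $\epsilon$. They do not address nonlinear regression or the limit $\epsilon\to0$. For the very small $\epsilon$ used in practice, $\kappa$ is typically tiny, and (11) should be read as a worst-case guarantee.

## 7 Appendix: Proofs

**Proof of Proposition 1:** Fix $a$. Equation (5) gives the identity

$$
2(\epsilon+|a|)\,[\rho'(r)-\rho'(a)]\;=\;r-a-h(r),\qquad h(r)=\frac{r\,(|r|-|a|)}{\epsilon+|r|}. \tag{12}
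$$

Integrating (12) from $a$ to $r$ and using the fact that $h$ is odd, we find

$$
2(\epsilon+|a|)\,[\zeta(r\mid a)-\rho(r)]=\int_a^r h(t)\,dt=\int_{|a|}^{|r|}h(t)\,dt .
$$

The last integral is nonnegative because $h(t)$ has the sign of $t-|a|$ for $t>0$. This proves (8). Multiplying (12) by $r-a$ and using $|h(r)|\le|r-a|\,|r|/(\epsilon+|r|)$ proves (9). ■

**Proof of Proposition 2:** The function $\rho$ is continuous and tends to $\infty$ with $|r|$, since $0<q<1$. As $X$ has rank $p$, it follows that $L_\epsilon(\theta)\to\infty$ as $\|\theta\|\to\infty$, so a minimizer exists. Let $\hat\theta$ be any minimizer, put $\hat r_i=r_i(\hat\theta)$, and define $\kappa$ by (10). Set

$$
e_i^k=r_i^k-\hat r_i=x_i(\hat\theta-\theta^k),\qquad
G_k=\sum_i\rho'(r_i^k)\,e_i^k,\qquad
S_k=\sum_i\frac{(e_i^k)^2}{\epsilon+|r_i^k|}.
$$

Stationarity of $\hat\theta$ means that $\sum_i\rho'(\hat r_i)x_i=0$. Therefore (9), with $r=\hat r_i$ and $a=r_i^k$, yields

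$$
G_k=\sum_i[\rho'(r_i^k)-\rho'(\hat r_i)]\,e_i^k\;\ge\;\frac{\kappa}{2}S_k. \tag{13}
$$

The trial point $\tilde\theta=\theta^k+\kappa(\hat\theta-\theta^k)$ has residuals $r_i^k-\kappa e_i^k$. By (8), inequality (3) applies to $L_\epsilon$ and $Q_\epsilon$. Together with (6) and (13), it gives

$$
L_\epsilon(\theta^{k+1})\;\le\;Q_\epsilon(\tilde\theta\mid\theta^k)\;=\;L_\epsilon(\theta^k)-\kappa G_k+\frac{\kappa^2}{4}S_k\;\le\;L_\epsilon(\theta^k)-\frac{\kappa^2}{4}S_k. \tag{14}
$$

Since $L_\epsilon$ is bounded below, $S_k\to0$. But $S_k\ge(e_i^k)^2/(\epsilon+|\hat r_i|+|e_i^k|)$, and this lower bound is a strictly increasing function of $|e_i^k|$ that vanishes at 0. Hence $e_i^k\to0$ for each $i$. In other words $X\theta^k\to X\hat\theta$, and full rank gives $\theta^k\to\hat\theta$. Finally, $\hat\theta$ was an arbitrary minimizer and a sequence has only one limit, so the minimizer is unique. ■

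**Proof of Proposition 3:** Using (13) in (14) to eliminate $S_k$ instead of $G_k$ gives $L_\epsilon(\theta^{k+1})\le L_\epsilon(\theta^k)-\frac{\kappa}{2}G_k$. By (9), $\rho$ is convex, so $\rho'(r_i^k)e_i^k\ge\rho(r_i^k)-\rho(\hat r_i)$. Summing over $i$ shows that $G_k\ge L_\epsilon(\theta^k)-L_\epsilon(\hat\theta)$, and (11) follows. ■
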